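# HÖLDER EXPONENTS ABOVE 1/2 FOR OPTIMAL TRAJECTORIES UNDER PERTURBATIONS OF THE CONTROL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the convex control set of a coercive control problem is moved by a Hausdorff distance $\varepsilon$, the optimal control can move by $\varepsilon^{1/2}$. Assuming that the reference control is continuous, we ask how far the optimal trajectory moves. For planar controls, it moves by $O(\varepsilon)$ under a transversality condition, and by $O(\varepsilon^{(k+1)/(2k)})$ under a weaker condition of finite type $k$. With three or more controls, the worst case is of order $\varepsilon^{1/2}$, even for a double integrator. Nevertheless, in every dimension, the root mean square displacement over nearby boundary data is $O(\varepsilon^{3/4})$, provided the system is affine in the control and the control fields, together with their first Lie brackets with the dynamics, are linearly independent. This bound requires no regularity of the convex sets. The exponents $3/4$ and $(k+1)/(2k)$, $k\ge2$, are shown to be sharp.

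**Key words.** stability, optimal control, Hausdorff distance, Hölder continuity, polyhedral approximation, averaging

**AMS subject classifications.** 49K40, 49M25, 90C31, 52A27

## 1. Introduction

We study the dependence on the closed convex set $V\subset\mathbb R^m$ of solutions to the problem

$$
\begin{aligned}
&\text{minimize}\quad b^Tx(1)+\int_I g(x(t),u(t))\,dt\\
&\text{subject to}\quad \dot x(t)=f(x(t),u(t))\ \text{ and }\ u(t)\in V\ \text{ a.e. } t\in I,\qquad x(0)=a,
\end{aligned}\tag{1}
$$

where $I=[0,1]$ and $p=(a,b)\in\mathbb R^{2n}$ is the boundary data.

Dontchev and Hager [6] derive two kinds of stability from coercivity. If the functions in a control problem are perturbed while $V$ is fixed, the solution is Lipschitz continuous [6, Thm. 5]. If the convex feasible set of a mathematical program is moved by a Hausdorff distance $\varepsilon$, the minimizer moves by $O(\varepsilon^{1/2})$, and this exponent cannot be raised [6, Thm. 3 and Remark 6]. The second kind of perturbation occurs in (1) whenever a curved control set is replaced by a polytope, and the square root is then the correct order for the control. However, the error in the control can oscillate, and the state responds only to its integral. *Is the optimal trajectory more stable than the optimal control?*

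Near a coercive solution with a continuous control, we obtain the following answers.

* If $m=2$ and a certain determinant does not vanish along the solution, the trajectory is a Lipschitz function of $V$. If the determinant degenerates with finite type $k$, the displacement from the reference trajectory is $O(\varepsilon^{(k+1)/(2k)})$ (Theorem 2).
* If $m\ge3$, the exponent $1/2$ is exact for every smooth problem with an injective input matrix in which the constraint is strongly active at a smooth, positively curved part of the boundary (Theorem 5).
* For every $m$, the trajectory is Hölder continuous in $V$ with exponent $3/4$ in mean square over $p$, provided the system is affine in the control and satisfies a rank condition on first Lie brackets (Theorem 3). Fully actuated mechanical systems satisfy this condition. Nothing is assumed about the boundaries of the sets or the times at which the constraint is active.
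* For a single smooth problem whose control moves with nonzero speed on the unit sphere, with the constraint strongly active throughout, the exponent $3/4$ holds in mean square when the set approximating the ball is rotated at random (Theorem 4).

The analysis rests on one observation. The minimized Hamiltonian changes by only $O(\varepsilon)$, and, up to $O(\varepsilon)$, the gradient of this change is linear in the change of the control. In the plane, an integration by parts in time exploits this structure. In higher dimensions, we integrate by parts in phase space.

Section 2 proves an averaging theorem whose hypotheses are weak enough for the Lipschitz flows generated by arbitrary convex sets. Section 3 reduces the error in the trajectory to an integral of the error in the control. Planar controls are treated in § 4, mean square estimates in § 5, and lower bounds in § 6. Related work is discussed in remarks following the results.

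## 2. Abstract theory

Let $J$ be an interval of length at most 1, and let $P\subset\mathbb R^l$ be bounded and open. We consider measurable functions on $J\times P$: a scalar $\Phi$ that is Lipschitz in $p$, a vector $e\in\mathbb R^m$, and $l\times m$ matrices $N$, $W$, and $Z$. In this section, a subscript $t$ or $s$ denotes evaluation at that time, a dot is a time derivative, and $\nabla$ acts on $p$. The divergence of a matrix $\Omega$ is the vector with components $\sum_i\partial_i\Omega_{ij}$.

**THEOREM 1.** *Let $0<\varepsilon\le1$, and suppose that the following hold almost everywhere for some constant $L$:*

(a) $|\Phi|\le L\varepsilon$, $\ |e|\le L\varepsilon^{1/2}$, *and* $|\nabla\Phi-Ne|\le L\varepsilon$.

(b) *$N$, $W$, and $Z$ are bounded by $L$, both $N$ and $W$ are Lipschitz in $t$ with constant $L$, and*
$$Z^TN=\mathrm{Id},\qquad W^TN=0,\qquad W^T\dot N=\mathrm{Id}.$$

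(c) *The distributional divergence of $\Omega=ZW^T-WZ^T$ with respect to $p$ is a function bounded by $L$.*

*Then for each Lipschitz function $\zeta$ with compact support in $P$, and each interval $J'\subset J$,*

$$\int_P\zeta^2\Big|\int_{J'}e\,dt\Big|^2dp\le c\,\varepsilon^{3/2}|J'|,\tag{2}$$

*where $c$ depends only on $L$, $\zeta$, $P$, and the dimensions.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\zeta^2dp)$. Since $\Omega$ is skew, we have

$$\int_P\nabla\psi^T\Omega\nabla\Psi\,dp=-\int_P\psi\,(\operatorname{div}\Omega)^T\nabla\Psi\,dp\tag{3}$$

whenever $\psi$ is Lipschitz with compact support and $\Psi$ is smooth. By mollification, (3) also holds for Lipschitz $\Psi$. We take $\Omega=\Omega_t$, $\psi=\zeta^2\Phi_t$, and $\Psi=\Phi_s$. Writing $\nabla\Phi=Ne+\eta$ and using $N^T\Omega=W^T$, we obtain

$$\langle e_t,W_t^TN_se_s\rangle=\int_P\big(\xi_t^T\nabla\Phi_s-\zeta^2(W_te_t)^T\eta_s\big)\,dp,\tag{4}$$

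where
$$\xi=-\Phi\big(\zeta^2\operatorname{div}\Omega+\Omega^T\nabla\zeta^2\big)-\zeta^2\Omega^T\eta=O(\varepsilon).$$
Each term on the right of (4) is a function of $(t,p)$ times a function of $(s,p)$. One factor is $O(\varepsilon)$ and the other is $O(\varepsilon^{1/2})$.

Next, define $\Lambda(t,s)=W_t^TN_s-(s-t)\mathrm{Id}$. By (b), $\Lambda(t,t)=0$ and $\dot W^TN=-\mathrm{Id}$. Consequently,
$$\partial_s\Lambda=(W_t-W_s)^T\dot N_s,\qquad \partial_t\Lambda=\dot W_t^T(N_s-N_t),\qquad \partial_t\partial_s\Lambda=\dot W_t^T\dot N_s.$$
It follows that $K=\Lambda/(s-t)$ satisfies, uniformly in $p$,

$$|K|\le c|s-t|,\qquad |\partial_tK|+|\partial_sK|\le c,\qquad |\partial_t\partial_sK|\le c/|s-t|.\tag{5}$$

Recall Hilbert's inequality: There is an absolute constant $c$ such that
$$\Big|\iint_{|s-t|>\kappa}\frac{v(t)w(s)}{s-t}\,dt\,ds\Big|\le c\|v\|_{L^2}\|w\|_{L^2}\quad\text{for every }\kappa>0.$$
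We divide (4) by $s-t$, integrate over the part of $J'\times J'$ where $|s-t|>\kappa$, and apply this inequality for each fixed $p$. Letting $\kappa\to0$ gives

$$\Big\|\int_{J'}e\,dt\Big\|^2\le c\,\varepsilon^{3/2}|J'|+\Big|\iint_{J'\times J'}\langle e_t,K(t,s)e_s\rangle\,dt\,ds\Big|.\tag{6}$$

To absorb the last term, fix $\ell>0$ and let $\Theta$ be the supremum of $\|\int_{J'}e\,dt\|^2/|J'|$ over intervals with $|J'|\le\ell$. Since $e$ is bounded, $\Theta$ is finite. Let $J'$ be such an interval. Up to a null set, $J'\times J'$ is the disjoint union of the squares $J_1\times J_2$, where $J_1$ and $J_2$ are nonadjacent dyadic subintervals of equal length $h=2^{-j}|J'|$ whose parents are adjacent. There are at most $3\cdot2^j$ squares for each $j$, and on each of them $h\le|s-t|\le4h$.

Let $E_i$ be the primitive of $e$ that vanishes at the left end of $J_i$, so that $\|E_i(t)\|^2\le\Theta h$ on $J_i$. If $t'$ and $s'$ are the right ends of $J_1$ and $J_2$, then
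$$
\begin{aligned}
\iint_{J_1\times J_2}e_t^TKe_s={}&E_1(t')^TK(t',s')E_2(s')-\int_{J_1}E_1(t)^T\partial_tK(t,s')E_2(s')\,dt\\
&-\int_{J_2}E_1(t')^T\partial_sK(t',s)E_2(s)\,ds+\iint_{J_1\times J_2}E_1(t)^T\partial_t\partial_sK\,E_2(s).
\end{aligned}
$$
By (5) and the Schwarz inequality, the integral of each term against $\zeta^2dp$ is at most $c\Theta h^2$ in magnitude. Summing over the squares, we bound the last term of (6) by $c\Theta|J'|^2$. Hence $\Theta\le c\varepsilon^{3/2}+c\ell\Theta$. Choosing $\ell$ with $c\ell\le1/2$ proves (2) for $|J'|\le\ell$, and the general case follows by subdivision. □

*Remark 1.* If $p=(y,v)$ and $\Phi(t,p)=\phi(y+tv)$, then (2) expresses the familiar gain of half a derivative by integration along lines, which is dual to the velocity averaging lemma of Golse, Lions, Perthame, and Sentis [8]. Averaging lemmas have been proved with multipliers of Hilbert transform type by Arsénio and Lerner [1] and by Jabin, Lin, and Tadmor [10]. Identity (3) is the cancellation behind the div-curl lemma of Murat and Tartar [12]. The feature of Theorem 1 that we need is that $N$, $W$, and $Z$ may be discontinuous in $p$.

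## 3. Optimal solutions

We assume that $f$ and $g$ are of class $C^3$. Write $z=(x,\lambda)$, and define
$$H(z,u)=g(x,u)+\lambda^Tf(x,u),\qquad F=(H_\lambda,-H_x).$$
The first-order conditions for (1) are

$$\dot z=F(z,u),\qquad (x(0),\lambda(1))=p,\tag{7}$$

$$u\in V,\qquad H_u(z,u)^T(v-u)\ge0\quad\text{for every }v\in V.\tag{8}$$

The following hypotheses are in force for the rest of the paper. The pair $(z^*,u^*)$ solves (7), (8) for $p=p^*$ and a closed convex set $V=U$. The control $u^*$ is continuous. With $A=f_x$, $B=f_u$, $Q=H_{xx}$, $S=H_{xu}$, and $R=H_{uu}$ evaluated along $(z^*,u^*)$, there exists $\alpha>0$ such that

$$\int_I(x^TQx+2x^TSu+u^TRu)\,dt\ge\alpha\int_I|u|^2dt\tag{9}$$

whenever $u\in L^2$, $\dot x=Ax+Bu$, and $x(0)=0$. When $U$ has an interior point, (9) is the coercivity condition of [6, § 6]. Concentrating $u$ near a point shows that $R(t)\ge\alpha\,\mathrm{Id}$.

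Let $d$ be the Hausdorff distance, let $\mathcal U$ be the family of closed convex sets $V$ with $d(U,V)\le\varepsilon_0$, and let $P$ be an open ball centered at $p^*$. Both $\varepsilon_0\le1/4$ and the radius of $P$ are taken sufficiently small in each statement. Constants, including those implied by $O(\cdot)$, do not depend on $t$, on $p\in P$, or on the sets in $\mathcal U$. The closed ball with center $u$ and radius $\rho$ is $\mathbb B_\rho(u)$.

**LEMMA 1.** *There exist $\rho,\rho_1>0$ such that for $V\in\mathcal U$, $t\in I$, and $|z-z^*(t)|<\rho_1$, inequality (8) has exactly one solution $\hat u_V(z)$ in $\mathbb B_\rho(u^*(t))$. This solution lies in $\mathbb B_{\rho/4}(u^*(t))$ and minimizes $H(z,\cdot)$ over $V\cap\mathbb B_\rho(u^*(t))$. It is uniformly Lipschitz in $z$ and locally independent of $t$. Given $V,V'\in\mathcal U$, define $\varepsilon=d(V,V')$ and*

$$e=\hat u_{V'}-\hat u_V,\qquad \Phi=H(z,\hat u_{V'})-H(z,\hat u_V),\qquad r=|H_u(z,\hat u_V)|.\tag{10}$$

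*Then*

$$|e|^2+|H_u(z,\hat u_V)^Te|+|\Phi|\le c\,\varepsilon(r+\varepsilon),\tag{11}$$

$$\nabla\Phi=H_{zu}(z,\hat u_V)\,e+O(\varepsilon).\tag{12}$$

*Proof.* Choose $\rho$ so that $H_{uu}\ge(\alpha/2)\mathrm{Id}$ on $\mathbb B_\rho(z^*(t))\times\mathbb B_\rho(u^*(t))$ for every $t$. Each $v\in V\cap\mathbb B_\rho(u^*)$ is within $\varepsilon_0$ of $U$, so
$$H(z^*,v)-H(z^*,u^*)\ge\tfrac\alpha4|v-u^*|^2-c\varepsilon_0.$$
Also, $V$ contains a point within $\varepsilon_0$ of $u^*$. Thus the minimizer $v$ of $H(z,\cdot)$ over $V\cap\mathbb B_\rho(u^*)$ satisfies $|v-u^*|^2\le c(\varepsilon_0+\rho_1)$, which we make less than $(\rho/4)^2$. The ball constraint is then inactive, and $v$ solves (8). Strong convexity gives uniqueness and the Lipschitz property. Uniqueness and the continuity of $u^*$ give local independence of $t$.

Put $v=\hat u_V(z)$ and $v'=\hat u_{V'}(z)$. Since each is within $\varepsilon$ of the other set, (8) gives
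$$H_u(z,v)^Te\ge-r\varepsilon,\qquad H_u(z,v')^Te\le(r+c|e|)\varepsilon.$$
By strong convexity,
$$-r\varepsilon\le H_u(z,v)^Te\le(r+c|e|)\varepsilon-\tfrac\alpha2|e|^2.$$
This bounds the first two terms in (11), and Taylor's theorem bounds the third. Finally, $H(z,\hat u_V(z))$ is a minimum over a fixed compact set, attained at a unique point. Its gradient is therefore $H_z(z,\hat u_V(z))$. Hence $\nabla\Phi=H_z(z,v')-H_z(z,v)$, which yields (12). □

Two consequences of (11) will be used repeatedly. If $r\le\varepsilon$, then $e=O(\varepsilon)$. If $r>0$, the component of $e$ in the direction of $H_u$ is $O(\varepsilon)$.

The next lemma is a version of [6, Thm. 5] that is uniform in $V$. Its proof is in the Appendix.

**LEMMA 2.** *For $V\in\mathcal U$ and $p\in P$, system (7), (8) has a unique solution $(z_V,u_V)(\cdot,p)$ in a fixed $L^\infty$ neighborhood of $(z^*,u^*)$. It yields a strict local minimizer of (1), and its $L^\infty$ distance from $(z^*,u^*)$ is $O(|p-p^*|+d(U,V)^{1/2})$. Every absolutely continuous $z$ in a fixed $L^\infty$ neighborhood of $z^*$ satisfies*

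$$\|z-z_V(\cdot,p)\|_{L^\infty}\le c\,|(x(0),\lambda(1))-p|+c\,\|\dot z-F(z,\hat u_V(z))\|_{L^1}.\tag{13}$$

Since $u_V=\hat u_V(z_V)$, these controls are uniformly Lipschitz in time. For a pair $V,V'\in\mathcal U$, we write $\Delta z=z_{V'}-z_V$, and likewise for $x$, $\lambda$, and $u$. With $e$ as in (10), we put
$$e(t,p)=e(z_V(t,p)),\qquad E(t,p)=\int_0^te(s,p)\,ds.$$

**LEMMA 3.** *If $\varepsilon=d(V,V')$, then for each $p\in P$,*

$$\|\Delta z\|_{L^\infty}+\|\Delta u\|_{L^\infty}\le c\,\varepsilon^{1/2},\tag{14}$$

$$|\Delta z(t)|\le c\big(\varepsilon+|E(t)|+|E(1)|+\|E\|_{L^1}\big).\tag{15}$$

*If $B(t)$ has rank $m$ for every $t$, then also*

$$\|E\|_{L^1}\le c\big(\varepsilon+|\Delta x(1)|+\|\Delta x\|_{L^1}\big).\tag{16}$$

*Proof.* Estimate (14) follows from (11) and from (13), applied to the set $V'$ with $z=z_V$.

For (15), let $Y(t)=\int_0^tF_u(z_V,u_V)e\,ds$ and $z=z_V+Y$. Since $|e|^2=O(\varepsilon)$,
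$$\dot z=F(z_V,\hat u_{V'}(z_V))+O(\varepsilon)=F(z,\hat u_{V'}(z))+O(\varepsilon+|Y|).$$
By (13), we have (15) with $Y$ in place of $E$. Since $F_u(z_V,u_V)$ is Lipschitz in time, integration by parts gives $|Y(t)|\le c(|E(t)|+\|E\|_{L^1})$, and (15) follows.

For (16), evaluate $A$, $B$, $Q$, and $S$ along $(z_V,u_V)$. They are Lipschitz in time, and $B$ has a Lipschitz left inverse. By (14),
$$\Delta\dot x=A\Delta x+B\Delta u+O(\varepsilon),\qquad \Delta\dot\lambda=-A^T\Delta\lambda-Q\Delta x-S\Delta u+O(\varepsilon).$$
Solving the first relation for $\Delta u$ and integrating by parts, we find that $D(t)=\int_0^t\Delta u\,ds$ satisfies
$$|D(t)|\le c\big(\varepsilon+|\Delta x(t)|+\|\Delta x\|_{L^1}\big).$$
By the second relation, $\Delta\lambda+SD$ solves a linear equation with terminal value $S(1)D(1)$ and forcing term $O(\varepsilon+|D|+|\Delta x|)$. Hence $\|D\|_{L^1}$ and $\|\Delta z\|_{L^1}$ are bounded by the right side of (16). Since $|e-\Delta u|\le c|\Delta z|$, so is $\|E\|_{L^1}$. □

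*Remark 2.* Square root estimates such as (14) are classical; see Daniel [5], Attouch and Wets [2], and [6, Thm. 3]. Lipschitz estimates are known when the constraints vary within a structured family, for example, smooth inequalities with independent active gradients (Dontchev, Hager, Poore, and Yang [7]) or linearly perturbed bounds (Qui and Wachsmuth [13]). General criteria for Hölder or Lipschitz stability are developed by Mordukhovich and Nghia [11] and by Benko and Rockafellar [3]. Those results estimate the minimizer as a whole. For the perturbations considered here, the exponent of the control can be exactly $1/2$ (Theorem 5(a)), so an improvement for the trajectory must come from cancellation in $E$.

## 4. Planar controls

In this section $m=2$. Along a solution $(z,u)$ of (7), (8), define
$$r=|H_u|,\qquad q=H_{uz}\dot z,\qquad I_+=\{t\in I: r(t)>0\}.$$
On $I_+$, let $\tau$ be the unit vector obtained by turning $H_u/r$ counterclockwise through a right angle, and let
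$$\omega=q^T\tau=\det(H_u,q)/r.$$
Since $H_u$ and $q$ are Lipschitz in time, $r|\dot\tau|+r|\dot\omega|\le c$ on $I_+$.

We say that the solution has *type* 1 if $|\omega|$ is bounded away from zero on $I_+$. It has *type* $k\ge2$ if there exist $\beta>0$ and a nonempty finite set $T\subset I$ such that, with $\varrho(t)$ the distance from $t$ to $T$,

$$|\omega|\ge\beta\varrho^{k-1}\quad\text{and}\quad \beta\varrho\,r|\dot\omega|\le|\omega|\qquad\text{a.e. on }I_+.\tag{17}$$

For $k=2$, the second inequality follows from the first after decreasing $\beta$.

To interpret the type, suppose that $f$, $g$, and the boundary of $U$ are $C^\infty$, and that $r>0$ on $I$. The implicit function theorem shows that $\hat u_U$ is smooth near the trajectory, so $u^*$ is smooth. Differentiating the statement that $-H_u/r$ is the outer normal gives
$$\omega=-(\tau^TR\tau+r\kappa)\,\tau^T\dot u^*,$$
where $\kappa\ge0$ is the curvature of the boundary. Thus the solution has type 1 if the control never stops, and type $k$ if the zeros of $\dot u^*$ have order at most $k-1$.

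**THEOREM 2.** *If $m=2$ and $(z^*,u^*)$ has type $k$, then*

$$\|z_V(\cdot,p^*)-z^*\|_{L^\infty}\le c\,d(U,V)^{(k+1)/(2k)}\quad\text{for every }V\in\mathcal U.\tag{18}$$

*If $m=2$ and $\det(H_u,q)$ has no zero on $I$ along $(z^*,u^*)$, then*

$$\|z_{V'}(\cdot,p)-z_V(\cdot,p)\|_{L^\infty}\le c\,d(V,V')\quad\text{for every }V,V'\in\mathcal U\text{ and }p\in P.\tag{19}$$

*Proof.* Let $\varepsilon=d(U,V)>0$, and evaluate the quantities (10) for the pair $U,V$ along $z^*$. By (12), $\dot\Phi=q^Te+O(\varepsilon)$. On $I_+$ we have $e=(\tau^Te)\tau+O(\varepsilon)$, and hence $\dot\Phi\,\tau=\omega e+O(\varepsilon)$. Define $\Psi=\min\{1,r/\varepsilon\}\,\Phi\,\tau$ on $I_+$. Then

$$|\Psi|\le c\,\varepsilon r\quad\text{and}\quad\dot\Psi=\omega e+O(\varepsilon)\qquad\text{a.e. on }I_+.\tag{20}$$

The first relation follows from (11). Where $r>\varepsilon$, the second holds because $|\Phi\dot\tau|\le c\varepsilon$. Where $r\le\varepsilon$, we have $\Phi=O(\varepsilon^2)$, so $e$ and each term of $\dot\Psi$ are $O(\varepsilon)$.

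Suppose that $k\ge2$. Given $h\in(0,1)$, choose a cutoff $\chi$ with values in $[0,1]$ that vanishes where $\varrho\le h$, equals 1 where $\varrho\ge2h$, and satisfies $|\dot\chi|\le1/h$. Put $w=\chi/\omega$ on $I_+$, with $w=0$ where $\chi=0$. By (17),
$$|w|\le ch^{1-k},\qquad\int_{I_+}r|\dot w|\,dt\le ch^{1-k}+c\int_{\varrho\ge h}\varrho^{-k}dt\le ch^{1-k}.$$
The function $w\Psi$, extended by zero, is continuous on $I$ and has a bounded derivative on $I_+$. It is therefore Lipschitz, and its derivative vanishes almost everywhere off $I_+$. By (20),
$$\frac{d}{dt}(w\Psi)=\chi e+O(\varepsilon)\,(|w|+r|\dot w|)\quad\text{on }I_+,$$
while $e=O(\varepsilon)$ off $I_+$. Since $\int_I(1-\chi)|e|\,dt\le ch\varepsilon^{1/2}$, we obtain
$$|E(t)|\le c\big(h\varepsilon^{1/2}+\varepsilon h^{1-k}\big).$$
Taking $h=\varepsilon^{1/(2k)}$ and applying (15) gives (18). For $k=1$, the same calculation with $\chi\equiv1$ gives $|E(t)|\le c\varepsilon$.

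Finally, $\det(H_u,q)$ is a continuous function of $(z,u)$, since $\dot z=F(z,u)$. If it has no zero along $(z^*,u^*)$, all the solutions $(z_V,u_V)$ have type 1 with uniform constants. The argument for $k=1$, applied along $z_V$ to the pair $V,V'$, gives (19). □

*Remark 3.* The cutoff in this proof is the device used in van der Corput's lemma [14, Chap. VIII], with (20) taking the place of an oscillating exponential. If a disk is replaced by an inscribed regular polygon with $\nu$ vertices, then $\varepsilon=O(\nu^{-2})$. The trajectory error is $O(\nu^{-2})$ for type 1 and $O(\nu^{-3/2})$ for type 2, whereas (14) gives $O(\nu^{-1})$.

## 5. Mean square stability

Now let $m$ be arbitrary, and suppose that

$$f(x,u)=f_0(x)+\sum_{i=1}^mu_if_i(x).\tag{21}$$

Then $B$ has columns $f_i(x)$. Let $B_1(x,u)$ be the matrix whose columns are the Lie brackets $f_i'(x)f(x,u)-f_x(x,u)f_i(x)$, so that $B_1=\dot B-AB$ along a trajectory. Our hypothesis is

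$$\operatorname{rank}\,[B,\ B_1]=2m\quad\text{at }(x^*(t),u^*(t))\text{ for every }t\in I.\tag{22}$$

It holds for every system $\ddot y=\phi(y,\dot y)+C(y,\dot y)u$ with $C$ square and invertible.

**THEOREM 3.** *If (21) and (22) hold, then for all distinct $V,V'\in\mathcal U$, with $\varepsilon=d(V,V')$,*

$$\max_{t\in I}\Big(\int_P|z_{V'}(t,p)-z_V(t,p)|^2dp\Big)^{1/2}\le c\,\varepsilon^{3/4},\tag{23}$$

$$\Big(\int_P\max_{t\in I}|z_{V'}(t,p)-z_V(t,p)|^2dp\Big)^{1/2}\le c\,\varepsilon^{3/4}\log(1/\varepsilon).\tag{24}$$

*Proof.* We apply Theorem 1 with the initial point $y=z(0)$ as the parameter. Let $\varphi_t(y)$ be the flow of the field $F_V(z)=F(z,\hat u_V(z))$. By Lemma 1 and Gronwall's inequality, there is a fixed open ball $Y$ centered at $z^*(0)$ on which $\varphi_t$ is defined for all $t\in I$, is uniformly bi-Lipschitz, and stays where $[B,B_1]$ has uniformly full rank.

Since bi-Lipschitz maps preserve null sets, the chain rule applies almost everywhere in the integral equation for the flow. Hence, for each $t$, the Jacobian of $\varphi_t$ equals $M(t,y)$ for almost every $y$, where
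$$\dot M=F_V'(\varphi_t)M,\qquad M(0)=\mathrm{Id}.$$
Both $M$ and $M^{-1}$ are bounded and uniformly Lipschitz in $t$. The field $F_V$ is Hamiltonian, with the $C^{1,1}$ Hamiltonian $H(z,\hat u_V(z))$. Thus $F_V'$ has zero trace, and $\det M=1$.

With all derivatives evaluated at $(z,\hat u_V(z))$, put $C=[B,B_1]$ and $[Z_0,W_0]=C(C^TC)^{-1}$, so that

$$Z_0^TB=\mathrm{Id},\qquad W_0^TB=0,\qquad W_0^TB_1=\mathrm{Id}.\tag{25}$$

The $2n\times m$ matrices
$$\hat N=H_{zu}=\begin{bmatrix}S\\B\end{bmatrix},\qquad\hat Z=\begin{bmatrix}0\\Z_0\end{bmatrix},\qquad\hat W=\begin{bmatrix}0\\W_0\end{bmatrix}$$
are uniformly Lipschitz in $z$. In Theorem 1, we take $\Phi$ and $e$ to be the functions (10) composed with $\varphi_t$, and we take
$$N=M^T\hat N(\varphi_t),\qquad Z=M^{-1}\hat Z(\varphi_t),\qquad W=M^{-1}\hat W(\varphi_t).$$

Hypothesis (a) follows from (11) and (12). In (b), only the identity $W^T\dot N=\mathrm{Id}$ needs an argument. If $B^Tw=0$, then by (21), adding a multiple of $w$ to $\lambda$ changes $H$ by a term independent of $u$, and so leaves $\hat u_V$ unchanged. Therefore, wherever $F_V$ is differentiable,
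$$F_V'\hat W=\begin{bmatrix}0\\-A^TW_0\end{bmatrix}.$$
Using (25), we conclude that
$$W^T\dot N=(F_V'\hat W)^T\hat N+\hat W^T\frac{d}{dt}\hat N(\varphi_t)=W_0^T(\dot B-AB)=\mathrm{Id}.$$

For (c), let $\hat\Omega=\hat Z\hat W^T-\hat W\hat Z^T$. This matrix is Lipschitz in $z$, and $\Omega=M^{-1}\hat\Omega M^{-T}$. Let $\psi\in C_c^\infty(Y)$ and $\Psi(y)=y_j$, and let $\hat\psi$ and $\hat\Psi$ be their compositions with $\varphi_t^{-1}$. Changing variables, with $\det M=1$, and applying (3) to $\hat\Omega$ gives
$$\int_Y\sum_i\Omega_{ij}\partial_i\psi\,dy=\int\nabla\hat\psi^T\hat\Omega\nabla\hat\Psi\,dz=-\int\hat\psi\,(\operatorname{div}\hat\Omega)^T\nabla\hat\Psi\,dz.$$
The last integral is at most $c\|\psi\|_{L^1}$ in magnitude, which proves (c).

Choose $\zeta$ equal to 1 on the ball concentric with $Y$ of half its radius. For $P$ and $\varepsilon_0$ small, this ball contains $z_V(0,p)$ for all $p\in P$. Moreover, $p=(x(0),\lambda(1))$ is a uniformly Lipschitz function of $y=z_V(0,p)$. The image of the measure $dp$ is therefore at most $c\,dy$, and Theorem 1 yields

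$$\int_P|E(t,p)-E(s,p)|^2dp\le c\,\varepsilon^{3/2}|t-s|.\tag{26}$$

Together with (15), this gives (23).

For (24), let $\mu_j(p)$ be the largest norm of an increment of $E(\cdot,p)$ over a dyadic interval of length $2^{-j}$. Summing (26) over these intervals gives $\|\mu_j\|_{L^2(P)}\le c\varepsilon^{3/4}$. If $j_0$ is the first integer with $2^{-j_0}\le\varepsilon^{1/2}$, the binary expansion of $t$ shows that
$$\max_{t\in I}|E(t,p)|\le\sum_{j=0}^{j_0}\mu_j(p)+c\varepsilon.$$
Another application of (15) completes the proof. □

*Remark 4.* A convex body in $\mathbb R^m$, $m\ge2$, lies within distance $O(\nu^{-2/(m-1)})$ of a polytope with at most $\nu$ vertices [4]. For such polytopes, (23) gives a root mean square trajectory error $O(\nu^{-3/(2(m-1))})$, in place of the bound $O(\nu^{-1/(m-1)})$ from (14). We have not determined whether the logarithm in (24) can be removed.

If $U$ is a ball, we can keep $p$ fixed and average over the orientation of $V$. Conditions (21) and (22) are then unnecessary.

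**THEOREM 4.** *Suppose that $f$ and $g$ are $C^\infty$, that $U$ is the unit ball of $\mathbb R^m$ with $m\ge2$, and that neither $H_u(z^*,u^*)$ nor $\dot u^*$ vanishes on $I$. Then, with $d\Gamma$ the Haar probability measure,*
$$\max_{t\in I}\Big(\int_{SO(m)}|z_{\Gamma V}(t,p^*)-z^*(t)|^2d\Gamma\Big)^{1/2}\le c\,d(U,V)^{3/4}\quad\text{for every }V\in\mathcal U.$$

*Proof.* As in § 4, $(z^*,u^*)$ is smooth, and we continue it slightly beyond $I$. We have $H_u=-ru^*$ with $r>0$. Let $\varepsilon=d(U,V)$, and let $e(t,\Gamma)$ and $\Phi(t,\Gamma)$ be the quantities (10) for the pair $U,\Gamma V$ at $z^*(t)$.

For a skew matrix $X$, differentiating the minimum value as in Lemma 1 gives
$$\frac{d}{ds}\Phi(t,\exp(sX)\Gamma)\Big|_{s=0}=H_u(z^*,u^*+e)^TX(u^*+e)=e^T(R+r\,\mathrm{Id})Xu^*+O(\varepsilon).$$
Since $H_{uz}\dot z^*=-\dot ru^*-(R+r\,\mathrm{Id})\dot u^*$ and $e^Tu^*=O(\varepsilon)$, relation (12) gives
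$$\dot\Phi=-e^T(R+r\,\mathrm{Id})\dot u^*+O(\varepsilon).$$
Near a given point $(t_0,\Gamma_0)$, write $\Gamma^Tu^*(t)=\phi(\theta(t,\Gamma))$, where $\phi$ is a local parametrization of the sphere. The two relations above state that

$$d\Phi=\tilde e^{\,T}d\theta+O(\varepsilon),\qquad\text{where }\ \tilde e=-\phi'(\theta)^T\Gamma^T(R+r\,\mathrm{Id})e.\tag{27}$$

Since $R+r\,\mathrm{Id}$ is positive definite and $e$ is tangent to the sphere up to $O(\varepsilon)$, it also follows that $e$ equals a smooth matrix times $\tilde e$, up to $O(\varepsilon)$.

For $t_1$ near $t_0$, we apply Theorem 1 to $\Phi(t_1+\eta s,\Gamma)$ and $\tilde e(t_1+\eta s,\Gamma)$. The time is $s\in[0,\ell]$, with $\ell$ small, and the parameter $(\Gamma,\eta)$ lies in a coordinate neighborhood of $(\Gamma_0,1)$. By (27), hypothesis (a) holds when $N^T$ is the Jacobian of $\theta(t_1+\eta s,\Gamma)$ with respect to the parameter. At $s=0$, the transpose of $C=[N,\partial_sN]$ is the Jacobian of
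$$(\Gamma,\eta)\mapsto\big(\theta(t_1,\Gamma),\ \eta\,\dot\theta(t_1,\Gamma)\big).$$
This Jacobian has rank $2m-2$, because the orbit of a nonzero tangent vector under rotations and dilations is open in the tangent bundle of the sphere. Hence the smooth matrices $[Z,W]=C(C^TC)^{-1}$ satisfy (b) and (c), uniformly in $t_1$.

Let $\tilde E$ be a primitive in time of $\tilde e$, and let $\|\cdot\|$ be the $L^2$ norm on a small neighborhood of $\Gamma_0$. Applying (2) to $[0,s]$ and integrating over $s$, we obtain
$$\int_{t_1}^{t_1+\ell/2}\|\tilde E(t)-\tilde E(t_1)\|^2dt\le c\,\varepsilon^{3/2}.$$
For two starting points $t_1$ and $t_2$ sufficiently near $t_0$, the intervals of integration overlap in length at least $\ell/4$. Thus $\|\tilde E(t_1)-\tilde E(t_2)\|\le c\varepsilon^{3/4}$. Integration by parts transfers this bound to the increments of $E$. The theorem follows from the compactness of $I\times SO(m)$ and (15). □

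## 6. Sharpness

In this section we assume that $m\ge2$, that $f$ and $g$ are $C^\infty$, and that $B(t)$ has rank $m$ for every $t$. We also assume that for some $t_0\in(0,1)$, the constraint is strongly active at a smooth, positively curved boundary point $u_0=u^*(t_0)$. Precisely, $H_u(z^*(t_0),u_0)\ne0$, and there is a closed ball $D$ centered at $u_0$ such that
$$U\cap D=\{u\in D:G(u)\le0\},$$
where $G$ is $C^\infty$, $\nabla G(u_0)\ne0$, and $\nabla^2G$ is positive definite on $D$. Then $\hat u_U$ is smooth near $z^*(t_0)$. For $(t,p)$ near $(t_0,p^*)$, the pair $(z_U,u_U)$ is thus a smooth function of $t$ and $z_U(t_0,p)$.

**LEMMA 4.** *Let $\sigma$ be a smooth function near $u_0$ such that $\nabla\sigma(u_0)$ and $\nabla G(u_0)$ are linearly independent. For small $\delta>0$ there are closed convex sets $V_\vartheta$, $0\le\vartheta\le2\pi$, with $d(U,V_\vartheta)\le\delta^2$, such that the functions $e_\vartheta(t,p)$ associated with the pairs $U,V_\vartheta$ satisfy*

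$$\frac1{2\pi}\int_0^{2\pi}e_\vartheta(t,p)\exp(-i\vartheta)\,d\vartheta=\delta\,\eta(t,p)\exp\big(i\sigma(u_U(t,p))/\delta\big)+O(\delta^2)\tag{28}$$

*in a fixed neighborhood of $(t_0,p^*)$. The vector $\eta\in\mathbb C^m$ is independent of $\delta$, bounded, bounded away from zero, and uniformly Lipschitz in $t$.*

*Proof.* Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to 1 near $u_0$, and supported in the interior of $D$ where $\sigma$ is defined. Define
$$G_\vartheta=G+\gamma\delta^2\chi_0\big(1+\sin(\sigma/\delta+\vartheta)\big),\qquad V_\vartheta=U\setminus\{u\in D:G_\vartheta(u)>0\}.$$
The Hessian of the added term is $O(\gamma)$, so $G_\vartheta$ is convex on $D$ for a small fixed $\gamma>0$.

The set $V_\vartheta$ is closed. A segment with endpoints in $V_\vartheta$ lies in $U$. Its intersection with $D$, if nonempty, is a segment with $G_\vartheta\le0$ at both ends, since $G_\vartheta=G$ on the boundary of $D$. Hence $V_\vartheta$ is convex. Fix $\bar u\in D$ with $G(\bar u)<0$. Any point of $U\cap D$ enters $V_\vartheta$ when it is moved the fraction $2\gamma\delta^2/|G(\bar u)|$ of the way to $\bar u$. Thus $d(U,V_\vartheta)\le\delta^2$ for $\gamma$ small. The same argument shows that $V_\vartheta$ depends continuously on $\vartheta$.

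Write $(z,u)=(z_U,u_U)(t,p)$, $e=e_\vartheta(t,p)$, and $\psi=\sigma(u+e)/\delta+\vartheta$. Since $e=O(\delta)$ and $H_u\ne0$, the constraint is active for both sets. There are multipliers $\mu>0$ and $\mu'=\mu+O(\delta)$ such that
$$H_u(z,u)+\mu\nabla G(u)=0,$$
$$H_u(z,u+e)+\mu'\big(\nabla G(u+e)+\gamma\delta\cos\psi\,\nabla\sigma(u+e)\big)=0.$$
Let $\Pi$ be the orthogonal projection onto $\nabla G(u)^\perp$. By (11), $e=\Pi e+O(\delta^2)$. Projecting the second equation therefore gives
$$e=-\gamma\delta\,\xi\cos\psi+O(\delta^2),$$
where $\xi\ne0$ is the tangent vector determined by $\Pi(H_{uu}+\mu\nabla^2G)\xi=\mu\Pi\nabla\sigma$ at $(z,u)$.

Put $s=\gamma\nabla\sigma(u)^T\xi$, and take $\gamma$ small enough that $|s|\le1/4$. Expanding $\sigma(u+e)$ in the definition of $\psi$ yields
$$\psi+s\cos\psi=\sigma(u)/\delta+\vartheta+O(\delta).$$
If $\psi_s$ denotes the inverse of the diffeomorphism $\psi\mapsto\psi+s\cos\psi$, then
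$$e=-\gamma\delta\,\xi\cos\big(\psi_s(\sigma(u)/\delta+\vartheta)\big)+O(\delta^2).$$
This gives (28) with
$$\eta=-\frac{\gamma\xi}{2\pi}\int_0^{2\pi}\cos(\psi_s(\vartheta))\exp(-i\vartheta)\,d\vartheta.$$
Since $|\psi_s(\vartheta)-\vartheta|\le1/4$, we have $|\eta|\ge\gamma|\xi|/4$. Finally, $\eta$ is a smooth function of $z$. □

**THEOREM 5.** *Under the assumptions of this section, there is $c>0$ such that, for every sufficiently small $\varepsilon>0$, each of the following holds for a suitable closed convex $V$ with $d(U,V)\le\varepsilon$.*

(a) $\displaystyle\int_P\|u_V(\cdot,p)-u_U(\cdot,p)\|_{L^1}\,dp\ge c\,\varepsilon^{1/2}$.

(b) *If $m\ge3$, then $\|x_V(\cdot,p^*)-x^*\|_{L^\infty}\ge c\,\varepsilon^{1/2}$.*

(c) *If $m=2$ and $\dot u^*$ has a zero of exact order $k-1\ge1$ at $t_0$, then*
$$\|x_V(\cdot,p^*)-x^*\|_{L^\infty}\ge c\,\varepsilon^{(k+1)/(2k)}.$$

(d) *If $m\ge3$ and $\dot u^*(t_0)\ne0$, or if $m=2$ and $\dot u^*$ has a simple zero at $t_0$, then*
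$$\max_{t\in I}\int_P|x_V(t,p)-x_U(t,p)|\,dp\ge c\,\varepsilon^{3/4}.$$

*Proof.* We use Lemma 4 with $\delta=\varepsilon^{1/2}$. In each case, a lower bound for an average over $\vartheta$ gives the same bound for some $V=V_\vartheta$.

Gronwall's inequality, applied first to the state and then to the adjoint, gives $\|\Delta z\|_{L^\infty}\le c\|\Delta u\|_{L^1}$. Hence $\|e\|_{L^1}\le c\|\Delta u\|_{L^1}$, and (a) follows from (28).

Now let $\chi\ge0$ be smooth, supported near $t_0$, and equal to 1 in a smaller neighborhood. Define
$$\mathcal I(p)=\int_I\chi(t)\exp\big(i\sigma(u_U(t,p))/\delta\big)\,dt.$$
We multiply (28) by $\chi\bar\eta^T/|\eta|^2$, integrate in time, and integrate the left side by parts. By (16), for $p$ near $p^*$,

$$\delta\,|\mathcal I(p)|\le c\,\delta^2+c\int_0^{2\pi}\big(|\Delta x_\vartheta(1,p)|+\|\Delta x_\vartheta(\cdot,p)\|_{L^1}\big)\,d\vartheta,\tag{29}$$

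where $\Delta x_\vartheta=x_{V_\vartheta}-x_U$. It remains to choose $\sigma$. In each case below there is a unit vector $w$ orthogonal to both $\nabla G(u_0)$ and $\dot u^*(t_0)$, and we arrange that $\nabla\sigma(u_0)=w$.

For (b), if $u^*$ is constant near $t_0$, take $\sigma(u)=w^T(u-u_0)$. Otherwise, move $t_0$ slightly so that $\dot u^*(t_0)\ne0$. Define $t(u)$ near $u_0$ by $\dot u^*(t_0)^T(u-u^*(t(u)))=0$, and take $\sigma(u)=w^T(u-u^*(t(u)))$. In either case $\sigma(u^*(t))=0$ near $t_0$. Thus $\mathcal I(p^*)$ is a positive constant, and (29) gives (b).

For (c) and (d), we use the stationary phase formula [14, Chap. VIII]: If the derivative of a smooth real phase has exactly one zero on the support of $\chi$, of order $k-1\ge1$, and $\chi$ is nonzero there, then $\delta^{-1/k}|\mathcal I|$ has a positive limit as $\delta\to0$. For $k=2$, the convergence is locally uniform in smooth parameters.

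If $m=2$, take $\sigma(u)=w^T(u-u_0)$. This is a coordinate on the boundary of $U$, so the derivative of $\sigma(u^*)$ vanishes at $t_0$ to the same order as $\dot u^*$. Hence $|\mathcal I(p^*)|\ge c\delta^{1/k}$, and (c) follows.

For (d), we use the same $\sigma$ if $m=2$. If $m\ge3$, we use $\sigma(u)=w^T(u-u_0)+L|u-u_0|^2$ with $L$ large. In both cases $\sigma(u^*)$ has a nondegenerate critical point at $t_0$. This point persists under small changes of the smooth parameter $z_U(t_0,p)$, which is continuous in $p$. Therefore $|\mathcal I(p)|\ge c\delta^{1/2}$ on a fixed ball about $p^*$. Integrating (29) over this ball gives (d). □

All three exponents $1$, $1/2$, and $3/4$ appear in the following problem:

$$\text{minimize}\quad b_1^Ty(1)+b_2^T\dot y(1)+\tfrac12\int_I|u|^2dt\quad\text{subject to}\quad\ddot y=u,\quad u(t)\in V,\quad (y(0),\dot y(0))=a.\tag{30}$$

Let $U$ be the unit ball, let $b_1$ and $b_2$ be linearly independent, and suppose that $v(t)=b_2+(1-t)b_1$ satisfies $|v|>1$ on $I$. Then
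$$u^*=-v/|v|,\qquad H_u=(1-1/|v|)\,v,\qquad q=-b_1,$$
the derivative $\dot u^*$ never vanishes, and (9) and (22) hold. For $m=2$, the trajectory is Lipschitz in $V$ by Theorem 2, although the control has exponent $1/2$ and no better. For $m\ge3$, the exponent of the trajectory is exactly $1/2$ for fixed boundary data and exactly $3/4$ in mean square.

If we take $m=2$ and replace $\ddot y=u$ by $y^{(k+1)}=u$, $k\ge2$, the linear terminal cost can be chosen so that $v(t)=(2,(t-\frac12)^k)$. This solution has type $k$, so (18) is sharp by Theorem 5(c). For $k=2$, Theorem 5(d) shows that (23) is sharp in the plane as well.

Finally, (22) cannot be omitted from Theorem 3. If $\dot x=u$, $g=|u|^2/2$, $U$ is the unit ball with $m\ge2$, and $|b|>1$, every optimal control is constant in time. Theorem 5(a) then gives a mean error of order $\varepsilon^{1/2}$ in $x(1)$.

## Appendix: Stability uniformly in the control set

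We prove Lemma 2 by the method of [6] and [9], checking that the constants do not depend on $V$.

*Proof of Lemma 2.* Form an auxiliary problem by replacing $F$ and $H_u$ in (7), (8) with their first-order Taylor polynomials at $(z^*,u^*)$, and adding to them perturbations $y_1\in L^1$ and $y_2\in L^\infty$, respectively. This is the optimality system of a linear-quadratic problem that is strongly convex in $u\in L^2$ by (9). It therefore has a unique solution. Testing the pointwise inequality with a fixed element of $V$ and using $R\ge\alpha\,\mathrm{Id}$ shows that $u\in L^\infty$.

Consider two data sets $(p,y_1,y_2)$ for the same $V$, at distance $\varsigma$ in $\mathbb R^{2n}\times L^1\times L^\infty$, and let $\Delta$ denote the difference of the corresponding quantities. Adding the two variational inequalities gives

$$\Delta u^T\big(R\Delta u+S^T\Delta x+B^T\Delta\lambda+\Delta y_2\big)\le0\quad\text{a.e.}\tag{31}$$

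Write $\Delta z=(x^0,\lambda^0)+z^1$, where
$$\dot x^0=Ax^0+B\Delta u,\qquad\dot\lambda^0=-A^T\lambda^0-Qx^0-S\Delta u,\qquad x^0(0)=\lambda^0(1)=0.$$
Then $\|z^1\|_{L^\infty}\le c\varsigma$. Integration by parts shows that $\int_I\Delta u^T(R\Delta u+S^Tx^0+B^T\lambda^0)\,dt$ is the quadratic form in (9). Hence the integral of (31) gives $\|\Delta u\|_{L^2}\le c\varsigma$, and so $\|\Delta z\|_{L^\infty}\le c\varsigma$. Using (31) pointwise, we conclude that

$$\|\Delta z\|_{L^\infty}+\|\Delta u\|_{L^\infty}\le\gamma\varsigma,\tag{32}$$

with $\gamma$ independent of $V$.

The Taylor remainders of $F$ and $H_u$ define a map $(z,u)\mapsto(y_1,y_2)$ that vanishes at $(z^*,u^*)$. Its Lipschitz constant is at most $1/(2\gamma)$ on a fixed small $L^\infty$ ball about that point. Composing it with the solution map of the auxiliary problem gives a map with Lipschitz constant $1/2$, whose fixed points are the solutions of (7), (8).

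By (11), the pair $(z^*,\hat u_V(z^*))$ solves the auxiliary problem with $p=p^*$ and perturbations of size $O(d(U,V)^{1/2})$. By (32), the composite map moves the center of the ball by $O(|p-p^*|+d(U,V)^{1/2})$. The contraction principle gives existence, uniqueness, and the stated distance.

For (13), regard $(z,\hat u_V(z))$ and $(z_V,u_V)$ as solutions of the auxiliary problem. Their data differ by the residuals in (13) and by the difference of the remainders. In (32), the latter is absorbed by the left side.

Finally, (9) persists, with a smaller $\alpha$, under small $L^\infty$ changes of the coefficients. By [6, Cor. 5], a solution of the first-order conditions at which this coercivity holds is a strict local minimizer. To put (1) in the form used there, write $b^Tx(1)=b^Ta+\int_Ib^Tf\,dt$. □
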